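# On Exact Tests of General Preferential Attachment from One Snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test, from one unlabelled directed snapshot of a growing network, the hypothesis that newcomers choose their targets by degree alone. The attachment function is arbitrary and unknown, and may change with time. Degree counts cannot refute this hypothesis, but it imposes exact laws on small subtrees. For instance, three shapes with five vertices yield a sequence of fair coin tosses. We obtain a test with guaranteed level at every network size, for trees and for graphs with a fixed number of edges per newcomer. For trees we prove a converse. Consider Malthusian branching models with positive analytic birth rates, in which every vertex eventually has at least two children. Outside an explicit exceptional class, the laws characterize preferential attachment among these models. The test is therefore consistent against all the other nonexceptional ones, which include models of hidden fitness and of ageing.

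**MSC 2010 subject classifications:** Primary 62G10; secondary 05C80, 60J80.
**Keywords and phrases:** Preferential Attachment Model, Exact Test, Consistency, Branching Process.

## 1. Introduction

The preferential attachment model (PAM) of [2] explains the unequal degrees in a network by cumulative advantage: a vertex attracts links because it already has links. There are rival explanations. A vertex may have a hidden fitness [5], or its appeal may depend on its age [13]. Choosing between these is a network version of the old problem of true and apparent contagion [9]. Often the choice has to be made from the present state of the network alone.

In the general PAM, a newcomer joins a vertex of degree $k$ with probability proportional to $f(k)$. Gao, van der Vaart, Castro and van der Hofstad [12] showed that, under a Malthusian condition, $f$ can be recovered without the history. If $N_k$ vertices have degree $k$ and $N_{>k}$ have larger degree, then $N_{>k}/N_k$ converges to a multiple of $f(k)$. This estimator returns an attachment function whatever mechanism produced the tree, and it uses up the degree counts in doing so. We ask whether the snapshot can also tell if there is an attachment function at all.

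Here is the simplest form of our answer. In a rooted tree, look at the non-root vertices whose subtree is

- $T_1$: a path of five vertices, rooted at its second vertex;
- $T_2$: a path of five vertices, rooted at its middle vertex;
- $T_3$: a root with one child, which has one child, which has two leaves as children.

Given that there are $M$ such vertices, the number of type $T_1$ is *exactly* binomial with parameters $M$ and $1/2$. This holds at every size and for every $f$, even if $f$ is superlinear or changes with time (Theorem 3). It is one of a family of constraints, which we combine into a test with guaranteed level (Theorem 4). Our main result, Theorem 5, says that these constraints are complete within the class of branching models described in the abstract: a nonexceptional model that satisfies them is a PAM.

Earlier work on the general PAM includes its limit theory [19], estimation from a snapshot [12, 18], and parametric inference with a test of affinity [11]. Fitness and attachment are estimated jointly in [17], from temporal data. The snapshot tests of [4, 10] have an affine null hypothesis, and [6, 8] study inference on the latent history of a tree. We know of no earlier snapshot test that has guaranteed level over all attachment functions and is consistent against such alternatives.

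Several of our ingredients are known. It is noted in [11] that the likelihood depends on the history only through the degrees of the chosen vertices. Conditioning on a sufficient statistic by local switches is a classical device [3], although here the statistic is not observed. The converse uses iterated integrals [7] and a formal version of the similarity of a Volterra operator to integration [14].

Section 2 describes the null hypothesis and the alternatives. Section 3 constructs the tests and states their consistency, which is proved in Section 4. Section 5 gives a numerical example and discusses the limits of the results.

## 2. Trees, words and branching processes

### 2.1. Shapes and words

A *shape* is a finite rooted tree up to isomorphism. The degree of a vertex is its number of children plus one. We write $\bullet$ for a single vertex, and $[T_1,\dots,T_c]$ for the shape whose root carries any given subtrees $T_1,\dots,T_c$. Put $KT=[T]$, so that $P_a=K^a\bullet$ is the path with $a$ edges.

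An *ordering* of $T$ lists its vertices from oldest to youngest, with parents before children. Its *word* has one letter for each non-root vertex in turn. The letter is $k$ if the vertex is the $k$-th child of its parent, that is, if it attaches to a vertex of degree $k$. As observed in [12], the letter $k$ occurs $N_{>k}$ times.

An *increasing tree* is a rooted tree on $\{1,\dots,r\}$ for which the natural order is an ordering. Each increasing tree of shape $T$ corresponds to $|\mathrm{Aut}\,T|$ orderings of $T$. For a word $w$ that occurs, let $q_w$ be the law of the shape of a uniformly chosen increasing tree with word $w$. We define the polytope

$$\mathcal C_r=\text{convex hull of }\{q_w: w\text{ has length }r-1\}.$$

### 2.2. The null hypothesis

Fix $m\ge1$. The network starts from vertex $1$, and each vertex $t=2,\dots,n$ sends $m$ numbered edges to older vertices. The list of all targets is the *history*. The degree of a vertex is one plus the number of edges it has received. We observe the final directed graph without labels.

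The *record* of a history specifies, for every $t$, the degrees of the targets just before $t$ arrives, which edges of $t$ share a target, and which go to vertex $1$. The last item accommodates any convention for the degree of the first vertex. Our hypothesis is

$$H_0:\quad\text{histories with the same record have the same probability.}$$

The record determines the degree counts at all times, and hence the normalizing constants $\sum_kf(k)N_k$. So every PAM satisfies $H_0$, with or without updating between the $m$ edges. The same holds if $f$ depends on time, on an external random environment, or on past degree counts.

No test based on degree counts can have power above its level, even if it sees these counts at all times. Indeed, given any random history, replace it by a uniformly chosen history with the same record. The result satisfies $H_0$ and has the same degree counts.

### 2.3. The branching alternatives

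For the alternatives we take $m=1$. Each vertex has children at the points of an independent copy of a simple point process $\xi$ on $(0,\infty)$, measured from its own birth. Let $\Upsilon(s)$ be the family tree at time $s$. The snapshot is taken when it reaches $n$ vertices.

Let $J_c(s;u_1,\dots,u_c)\,du$ be the probability that a vertex of age $s$ has exactly $c$ children, with ages in $du_1,\dots,du_c$. We define $J_c$ on the cone $s\ge u_1\ge\dots\ge u_c\ge0$ and extend it symmetrically in $u$. The model is *regular* if the following conditions hold.

(R1) Each $J_c$ is positive and real-analytic on a neighbourhood of its cone.

(R2) Almost surely, $\xi$ has at least two points.

(R3) There are $0<\underline\lambda<\lambda^*$ with $\mathbb E\int e^{-\lambda^*s}\xi(ds)=1$ and $\mathbb E\int e^{-\underline\lambda s}\xi(ds)<\infty$.

Computing the joint density of the first $c+1$ births in two ways gives

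$$J_{c+1}(s;u,0)=-\Big(\partial_s+\sum_i\partial_{u_i}\Big)J_c(s;u).\tag{1}$$

The birth rate of a vertex, given its age and its past births, is $\phi_c(s;u)=J_{c+1}(s;u,0)/J_c(s;u)$. Hidden attributes are integrated out in this formula. We say that the model *is a PAM* if every $\phi_c$ is constant. This is the embedding of [19], with $f(k)=\phi_{k-1}$.

In general, put $f_k=\phi_{k-1}(0)=J_k(0)/J_{k-1}(0)$, where $0$ denotes the origin. A regular model is *exceptional* if both of the following hold.

(E1) The sequence $f_2,f_3,\dots$ is arithmetic, but $f_1\ne2f_2-f_3$.

(E2) The function $c\mapsto\partial_s\log J_c(0)$, $c\ge0$, is affine and not constant.

A PAM is never exceptional, since it has $\partial_s\log J_c(0)=-f_1$ for all $c$.

We use the following consequence of Theorem 6.3 of [16]; see also [1, 19].

**Proposition 1.** *In a regular model, the proportion of vertices whose subtree has shape $T$ converges almost surely to*

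$$\pi(T)=\int_0^\infty\lambda^*e^{-\lambda^*s}\,\mathbb P(\Upsilon(s)\cong T)\,ds.\tag{2}$$

We write $\pi_r$ for $\pi$ conditioned on the shapes with $r$ vertices.

## 3. Exact tests and their consistency

### 3.1. Construction of the tests

Let $m\ge1$ be arbitrary again. A set $S$ of $r$ vertices, not containing vertex $1$, is *pendant* if

- no edge enters $S$ from outside, and
- every vertex of $S$ but one, called its root, sends exactly one edge into $S$, and sends its other $m-1$ edges to vertices of final degree greater than $r$.

The root is necessarily the oldest vertex of $S$. The edges inside $S$ form a tree, and all vertices of $S$ have degree at most $r$. Pendant sets and their shapes are visible in the snapshot, while their words are not. For $m=1$ they are just the subtrees of the non-root vertices.

**Lemma 2.** *Assume $H_0$ and fix $r$. Condition on the pendant sets of size $r$ and on their words $w_1,\dots,w_M$. Then their shapes are independent, with laws $q_{w_1},\dots,q_{w_M}$.*

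*Proof.* We first show that distinct pendant sets $S,S'$ of size $r$ are disjoint. Suppose that they meet, and let $v$ be the oldest vertex of $S\cap S'$. If $v$ is not the root of $S$, then its parent in $S$ lies outside $S'$ and has degree at most $r$. So $v$ is the root of $S'$. By symmetry we may assume this in any case. Every vertex of $S'$ then has a directed path to $v\in S$. Hence $S'\subset S$, and so $S'=S$.

Now replace the increasing tree on each pendant set of size $r$ by any increasing tree with the same word, changing only the targets of the internal edges. The record is unchanged, and so is the set of vertices of degree greater than $r$. Thus these sets remain pendant. A new pendant set of size $r$ would be disjoint from them, hence untouched by the change, hence pendant before it.

These replacements therefore partition the histories into classes. Each class is the product over $i$ of the sets of increasing trees with word $w_i$, and the probability is constant on it. ∎

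**Theorem 3.** *Assume $H_0$, with any $n$ and $m$. Given that exactly $M$ pendant sets have one of the shapes $T_1,T_2,T_3$ of the Introduction, the number with shape $T_1$ is binomial with parameters $M$ and $1/2$.*

*Proof.* Only the words $1112$, $1121$ and $1211$ produce these shapes. The numbers of increasing trees are as follows.

| word | $T_1$ | $T_2$ | $T_3$ | other |
|---|---|---|---|---|
| 1112 | 1 | 0 | 1 | 1 |
| 1121 | 1 | 1 | 0 | 2 |
| 1211 | 2 | 2 | 0 | 0 |

In every row the first count is the sum of the next two. Apply Lemma 2, conditioning also on which sets have one of the three shapes. ∎

To use all shapes, let $M_r$ be the number of pendant sets of size $r$, and let $\hat\pi_r$ be the empirical law of their shapes. For $0<\alpha<1$ we reject $H_0$ if, for some $r$ with $M_r>0$,

$$\sqrt{M_r}\;\mathrm{dist}(\hat\pi_r,\mathcal C_r)>1+\sqrt{\log\big(r(r+1)/\alpha\big)},\tag{3}$$

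where the distance is Euclidean. No attachment function is estimated.

**Theorem 4.** *Under $H_0$, for every $n$ and $m$, the test (3) rejects with probability at most $\alpha$.*

*Proof.* Condition as in Lemma 2. The mean $\bar q$ of $\hat\pi_r$ lies in $\mathcal C_r$, and $\mathbb E\|\hat\pi_r-\bar q\|^2\le1/M_r$. Changing one shape moves $\hat\pi_r$ by at most $\sqrt2/M_r$. By the bounded differences inequality [15], $\sqrt{M_r}\|\hat\pi_r-\bar q\|$ exceeds $1+t$ with probability at most $e^{-t^2}$. Now sum over $r$. ∎

### 3.2. Consistency

**Theorem 5.** *A regular branching model that is not exceptional is a PAM if and only if $\pi_r\in\mathcal C_r$ for all $r$. If it is not a PAM, then almost surely the test (3) rejects for all large $n$. This remains true for levels $\alpha_n$ with $\log(1/\alpha_n)=o(n)$.*

The last two assertions follow from the first. If $\pi_r\notin\mathcal C_r$, then the left side of (3) grows like $\sqrt n$ by Proposition 1. Together with Theorem 4, this also shows that a regular PAM has $\pi_r\in\mathcal C_r$ for all $r$. The converse is proved in Section 4.

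To apply the theorem, give each vertex an independent copy of a hidden sequence $(\eta_k)_{k\ge1}$, where each $\eta_k$ is a positive bounded random variable. Let the vertex give birth at rate $\eta_kg(s)$ when it has degree $k$ and age $s$. Here $g$ is positive and analytic on $[0,\infty)$, with $g(0)=1$ and $\int_0^\infty g=\infty$. This covers multiplicative fitness, $\eta_k=\eta f(k)$, and additive fitness, $\eta_k=\eta+f(k)$.

**Corollary 6.** *If such a model satisfies (R3), then the test is consistent against it in each of the following cases:*

(i) *$\eta_1$ is not deterministic;*

(ii) *$g\equiv1$ and some $\eta_k$ is not deterministic;*

(iii) *$g$ is not constant and $(\eta_k)$ is a deterministic sequence that does not satisfy (E1), such as an affine function or a power of $k$.*

*Proof.* With $\Lambda(s)=\int_0^sg$, $u_0=s$ and $u_{c+1}=0$, we have

$$J_c(s;u)=\mathbb E\Big[\prod_{i=1}^c\eta_ig(s-u_i)\cdot\exp\Big(-\sum_{i=0}^c\eta_{i+1}\big(\Lambda(s-u_{i+1})-\Lambda(s-u_i)\big)\Big)\Big].$$

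The model is thus regular. Moreover,

$$\partial_s\log J_c(0)=c\,g'(0)-e_c,\qquad e_c=\frac{\mathbb E[\eta_1\prod_{i\le c}\eta_i]}{\mathbb E[\prod_{i\le c}\eta_i]}.$$

The sequence $e_c$ is bounded, so it is constant if it is affine. Also $e_1-e_0=\mathrm{Var}(\eta_1)/\mathbb E\eta_1$. In case (i) it is therefore not affine, and the model is neither exceptional nor a PAM. In case (ii), (E2) fails, and some waiting time is a nondegenerate mixture of exponentials. In case (iii), $f_k=\eta_k$ and $\phi_0=\eta_1g$ is not constant. ∎

## 4. Proof of Theorem 5

Fix a regular, nonexceptional model with $\pi_r\in\mathcal C_r$ for all $r$. We first use the linear equations satisfied on the polytopes to show that $\phi_0$ and $\phi_1$ are constant. We then use positivity to treat the later births.

Put $\gamma_T(s)=|\mathrm{Aut}\,T|\,\mathbb P(\Upsilon(s)\cong T)$. The branching property gives $\gamma_\bullet=J_0$ and

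$$\gamma_{[T_1,\dots,T_c]}=B_c(\gamma_{T_1},\dots,\gamma_{T_c}),\qquad B_c(h_1,\dots,h_c)(s)=\int_{[0,s]^c}J_c(s;u)\prod_ih_i(u_i)\,du.\tag{4}$$

Our assumption provides weights $\mu(w)\ge0$ such that, for every shape $T$,

$$\int_0^\infty\lambda^*e^{-\lambda^*s}\gamma_T(s)\,ds=\sum_{\text{orderings of }T}\mu(\text{word of the ordering}).\tag{5}$$

### 4.1. Universal relations

We extend $\gamma$, $K$ and the brackets multilinearly to finite linear combinations $X=\sum_Tx_TT$. Call $X$ a *relation* if $\sum_Tx_T\,\#\{\text{orderings of }T\text{ with word }w\}=0$ for every $w$. Then $KX$ is a relation too, since $K$ prefixes the letter $1$.

A *product model* is a system of kernels $J_0=1$, $J_c(x;y)=\prod_{i\le c}\omega_i(y_i)$ for $y_1\ge\dots\ge y_c$. Here $\omega_1=1$ and the other $\omega_i$ are step functions. Let $\gamma^\omega$ be defined from these kernels by (4).

**Lemma 7.** *If $\gamma^\omega_X=0$ in every product model, then $X$ is a relation.*

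*Proof.* Splitting the integrals according to the order of all ages shows that $\gamma^\omega_T(x)$ is the sum over orderings of

$$\int_{x>y_1>\dots>y_l>0}\omega_{w_1}(y_1)\cdots\omega_{w_l}(y_l)\,dy,$$

where $w$ is the word. Divide $[0,x]$, from right to left, into intervals of lengths $t_1,\dots,t_l$, and let $\omega_i=a_{ji}$ on the $j$-th one. The coefficient of $t_1\cdots t_l$ in the integral is $\prod_ja_{jw_j}$ for a word of length $l$, and zero for other lengths. With $a_{j1}=1$, distinct words give distinct monomials. ∎

**Lemma 8.** *If $X$ is a relation, then the Taylor series of $\gamma_X$ at $0$ vanishes.*

*Proof.* Let $(\tau_i,\tau_i')$ be independent copies of the first two waiting times of $\xi$, and put

$$\kappa_L(u)=\mathbb E\prod_{i=1}^Le^{-\lambda^*\tau_i}1\{\tau_i'>u+\tau_1+\dots+\tau_{i-1}\}.$$

This is nonincreasing in $u$, and $\kappa_{L+1}(u)=\int_0^\infty e^{-\lambda^*t}J_1(u+t;u)\kappa_L(u+t)\,dt$. Applying (5) to the relation $K^LX$ and using Fubini's theorem gives

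$$\int_0^\infty e^{-\lambda^*u}\kappa_L(u)\gamma_X(u)\,du=0\qquad(L\ge0).$$

If the Taylor series is nonzero, the bounded function $\gamma_X$ has a constant strict sign on some interval $(0,2\varepsilon]$. The display then forces $\kappa_L(2\varepsilon)\ge C\kappa_L(\varepsilon)$, with $C>0$ independent of $L$. The recursion gives $\kappa_{L+1}(\varepsilon)\ge C'\kappa_L(2\varepsilon)$ with $C'>0$. Hence $\kappa_L(0)\ge(CC')^L$.

On the other hand, for all $t,\theta>0$,

$$\kappa_{2L}(0)\le\mathbb P(\tau_1+\dots+\tau_L\le t)+\mathbb P(\tau_1'>t)^L\le e^{\theta t}(\mathbb Ee^{-\theta\tau_1})^L+\mathbb P(\tau_1'>t)^L.$$

By (R2), this contradicts the lower bound when $t$ and $\theta$ are large. ∎

### 4.2. A normal form

In this subsection and the next we work with formal power series at the origin. Write $Ih(x)=\int_0^xh$. A *kernel operator* is an operator of the form $B_c$ in (4), whose kernel on the cone is a formal series, integrated term by term.

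The values of such an operator on polynomials vanishing at $0$ determine its kernel. Indeed, on monomials the homogeneous parts of the kernel produce different powers of $x$. Also, symmetric polynomials are dense in the continuous functions on $\{1\ge y_1\ge\dots\ge y_c\ge0\}$. We call this the *moment argument*.

A *transformation* is an operator $\Phi=U(1+V)$, where

$$Uh=e\cdot(h\circ\varphi),\qquad Vh(s)=\int_0^s\theta(s,u)h(u)\,du,$$

for formal series $e,\varphi,\theta$ with $e(0)=1$, $\varphi(0)=0$ and $\varphi'(0)>0$. Transformations form a group, and they preserve $h(0)$.

If $B$ is a kernel operator, so is $\hat B=\Phi B(\Phi^{-1}\cdot,\dots,\Phi^{-1}\cdot)$. For $U$ this is a change of variables. For $V$ it follows from Fubini's theorem, since the new integrals split into pieces with limits among $0,y_1,\dots,y_c,x$. We write $\hat J_c$ for the kernel of $\hat B_c$. Then $\hat\gamma=\Phi\gamma$ satisfies (4) with these kernels, and it vanishes on relations by Lemma 8.

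**Lemma 9.** *There is a transformation with $\varphi'(0)=1/f_1$ for which $\hat J_0=\hat J_1=1$.*

*Proof.* The substitution $s=x/f_1$ makes both constant terms equal to $1$. Suppose that $\hat J_0-1$ and $\hat J_1-1$ have no terms of degree below $j\ge1$. Apply a further transformation equal to $1+Z$ up to terms of higher order, where

$$Z=\beta x^{j+1}\partial_x+\beta'x^j+V$$

and $V$ has a homogeneous kernel of degree $j-1$. This changes the terms of degree $j$ by $Z1$ and by the kernel of $ZI-IZ$, respectively.

The map $Z\mapsto(Z1,ZI-IZ)$ is linear between spaces of dimension $j+2$. It is injective, because an operator that commutes with $I$ and kills $1$ kills all polynomials. So the terms of degree $j$ can be removed. The successive transformations converge coefficientwise. ∎

We fix this transformation. It gives $\hat\gamma_{KX}=I\hat\gamma_X$ and $\hat\gamma_{P_a}=x^a/a!$, exactly as in a product model.

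**Lemma 10.** *For every $c\ge2$, the kernel $\hat J_c(x;y)$ depends on neither $x$ nor $y_1$.*

*Proof. Step 1: relations encode multiplication.* On the span of $\bullet$ and the shapes $KT$, define $\bullet'=0$ and $(KT)'=T$. Both $\gamma^\omega$ and $\hat\gamma$ turn this operation into differentiation. Put

$$M(X,Y)=[X,Y]-K[X',Y]-K[X,Y']+K^2[X',Y'].$$

In a product model, $B_2(h,g)=I(h\,\Omega g+g\,\Omega h)$ with $\Omega h=I(\omega_2h)$. For $h=\gamma^\omega_X$ and $g=\gamma^\omega_Y$, differentiating twice gives

$$(\gamma^\omega_{M(X,Y)})''=2\omega_2hg-g\,\Omega h'-h\,\Omega g'+I(h'\,\Omega g'+g'\,\Omega h')=2\omega_2hg-\Omega\big((hg)'\big).$$

The value and first derivative vanish at $0$, so $\gamma^\omega_{M(X,Y)}$ is a linear function of the product $hg$. By Lemma 7, $\sum_jM(X_j,Y_j)$ is a relation whenever $\sum_j\gamma^\omega_{X_j}\gamma^\omega_{Y_j}=0$ in all product models.

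We have $\hat\gamma_{M(X,Y)}=\hat M(\hat\gamma_X,\hat\gamma_Y)$, where

$$\hat M(h,g)=\hat B_2(h,g)-I\hat B_2(h',g)-I\hat B_2(h,g')+I^2\hat B_2(h',g').$$

Taking paths for $X_j$ and $Y_j$ gives $\hat M(x^a,x^b)=\hat M(x^{a+b},1)$. Hence $\hat M(h,g)=\hat M(hg,1)$ for all series $h,g$. The lowest term of $\hat M(x^a,1)$ is $\hat J_2(0)I^2x^a$ for $a\ge1$, and twice this for $a=0$. Thus $\hat M(\cdot,1)$ is injective. We conclude that, for any polynomials $Q_j$,

$$\sum_jQ_j\gamma^\omega_{KY_j}=0\text{ in all product models}\quad\Longrightarrow\quad\sum_jQ_j\hat\gamma_{KY_j}=0.\tag{6}$$

*Step 2: test polynomials.* Let $\psi(x,t,y)$ be a polynomial that is divisible by $t$ and symmetric in $y_1,\dots,y_c$. For a kernel $J$ put

$$L_J\psi=\int_{x>y_1>\dots>y_c>0}\Big(\psi(x,x-y_1,y)J(y_1;y)+\int_{y_1}^x\psi(x,x-z,y)\,\partial_zJ(z;y)\,dz\Big)dy.$$

By partial integration, the bracket equals $\int_{y_1}^x(\partial_t\psi)(x,x-z,y)J(z;y)\,dz$. Expanding $\psi$ therefore expresses $L_J\psi$ as a combination of the values at the shapes $K^l[P_{a_1},\dots,P_{a_c}]$, $l\ge1$, with coefficients that are polynomials in $x$ depending only on $\psi$. By (6), if $L_J\psi=0$ for all product kernels, then $L_{\hat J_c}\psi=0$.

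First take $\psi=t\,Q(x,t,y)\prod_i(x-t-y_i)$, with $Q$ symmetric in $y$. The first term in the bracket vanishes, and for product kernels so does the second. Hence

$$\iint(x-z)\prod_i(z-y_i)\,Q(x,x-z,y)\,\partial_z\hat J_c(z;y)\,dz\,dy=0$$

for all such $Q$. The moment argument gives $\partial_z\hat J_c=0$.

Next, any polynomial in $(x,y)$ that is divisible by $x-y_1$ and symmetric in $y_2,\dots,y_c$ can be written as $\psi(x,x-y_1,y)$. To see this, replace $y_1$ by $x-t$ and each power sum $\sum_{i\ge2}y_i^l$ by $\sum_iy_i^l-(x-t)^l$. Apply this to

$$\partial_{y_1}\Big((x-y_1)^2\prod_{i\ge2}(y_1-y_i)\,Q(x,y)\Big),$$

with $Q$ symmetric in $y_2,\dots,y_c$. Its integral over $y_1\in[y_2,x]$ is zero, so $L_J\psi=0$ for product kernels. Partial integration in $y_1$ and the moment argument give $\partial_{y_1}\hat J_c=0$. ∎

From now on we drop the argument before the semicolon and write $\hat J_c(y_1,\dots,y_c)$. We put $\omega_2(y_2)=\hat J_2(y_1,y_2)$. Note that $\hat J_c(0)/\hat J_{c-1}(0)=f_c/f_1$.

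### 4.3. The first two births

We now use (1) to identify $\Phi$.

**Lemma 11.** *We have $\Phi^{-1}h(s)=e^{-f_1s}h(\chi(s))$, where $\chi(s)=(f_1/f_2)(1-e^{-f_2s})$.*

*Proof.* Let $D=\Phi\,\partial_s\,\Phi^{-1}$. Partial integration shows that $(V\partial-\partial V)h$ is $-\theta(\cdot,0)h(0)$ plus a kernel operator applied to $h$. Consequently

$$Dh(x)=a(x)h'(x)+b(x)h(x)+\int_0^xk(x,y)h(y)\,dy+v(x)h(0)$$

for some series $a,b,k,v$ with $a(0)=f_1$ and $v(0)=-\theta(0,0)$.

Put $G_c(h)=B_c(h,\dots,h)/c!$, which is the integral of $J_c\prod_ih(u_i)$ over ordered $u$. Let $R_c(h)$ be the same integral with kernel $J_{c+1}(s;u,0)$, and let $R_{-1}=0$. By (1) and partial integration,

$$\partial_sG_c(h)-dG_c(h)[h']=h(0)R_{c-1}(h)-R_c(h),$$

where $dG_c(h)[\cdot]$ is the directional derivative in $h$. After transformation this reads

$$D\hat G_c(h)-d\hat G_c(h)[Dh]=h(0)\hat R_{c-1}(h)-\hat R_c(h).$$

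On the left we integrate the terms containing $h'$ by parts. The boundary terms cancel, except for the one at $y_c=0$. By the moment argument, the terms with and without the factor $h(0)$ can then be compared separately. Those with it show that $\hat R_{c-1}$ has kernel

$$f_1\hat J_c(y,0)-\int_0^xv(z)\hat J_c(y,z)\,dz.$$

The others give a second expression for $\hat R_c$. Equating the two, we obtain for $c=0$

$$b(x)+\int_0^xk(x,z)\,dz+v(x)+f_1-\int_0^xv(z)\,dz=0.\tag{7}$$

For $c\ge1$, writing $y_{-i}$ for $y$ with $y_i$ removed, we obtain

$$\begin{aligned}0={}&\sum_i\partial_{y_i}\big(a(y_i)\hat J_c(y)\big)+\Big(b(x)+\int_{y_1}^xk(x,z)\,dz-\sum_ib(y_i)\Big)\hat J_c(y)\\&-\sum_i\int_{y_i}^xk(z,y_i)\hat J_c(y_{-i},z)\,dz+f_1\hat J_{c+1}(y,0)-\int_0^xv(z)\hat J_{c+1}(y,z)\,dz.\end{aligned}\tag{8}$$

Let $A(x,y)=\partial_x\big(b(x)+\int_y^xk(x,z)\,dz\big)$. Differentiating (8) in $x$ gives

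$$A(x,y_1)\hat J_c(y)=\sum_ik(x,y_i)\hat J_c(x,y_{-i})+v(x)\hat J_{c+1}(x,y).\tag{9}$$

For $c=1$ this says $A(x,y)=k(x,y)+v(x)\omega_2(y)$. The case $c=2$ then becomes

$$k(x,y_2)\,\omega_2(y_1)=v(x)\big(\omega_2(y_1)\omega_2(y_2)-\hat J_3(x,y_1,y_2)\big).$$

The last bracket does not involve $x$, by Lemma 10. Setting $y_1=0$ in this identity of series, we find a series $\delta$ with

$$k(x,y)=-v(x)\delta(y),\qquad A(x,y)=v(x)(\omega_2-\delta)(y).\tag{10}$$

*Suppose that $v\ne0$.* We show that the model is exceptional. Dividing (9) by $v$ gives

$$\hat J_{c+1}(x,y)=\omega_2(y_1)\hat J_c(y)+\sum_{i\ge2}\delta(y_i)\hat J_c(x,y_{-i}).$$

By induction, $\hat J_c(y)=\prod_{i=2}^c\omega_i(y_i)$ with $\omega_i=\omega_2+(i-2)\delta$. Indeed, adding the $i$-th term of the sum replaces the factor $\omega_i(y_i)$ by $\omega_{i+1}(y_i)$. Thus $f_c=f_1\omega_c(0)$ is arithmetic for $c\ge2$.

Put $\zeta=\omega_2(0)-\delta(0)=(2f_2-f_3)/f_1$. Differentiating (7) and using (10) gives $v'=(1-\zeta)v$. In particular $v(0)\ne0$.

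Assume that $\zeta=1$. Then $v$ is constant, so $\partial_yA=-\partial_xk=0$. By (10), $\omega_2-\delta=1$, and hence $\omega_i=1+(i-1)\delta$. At the origin, (8) becomes

$$c\,a'(0)+f_1\sum_{i=2}^c\frac{\omega_i'(0)}{\omega_i(0)}-(c-1)b(0)+f_1\big(1+c\,\delta(0)\big)=0\qquad(c\ge1).$$

The second difference over $c=1,2,3$ gives $\omega_3'(0)/\omega_3(0)=\omega_2'(0)/\omega_2(0)$, that is, $\delta'(0)=0$. The left side is then affine in $c$, so it also vanishes at $c=0$. This gives $b(0)+f_1=0$, and (7) yields $v(0)=0$, a contradiction. Hence $\zeta\ne1$, and (E1) holds.

For (E2), we recover $J_c$ from $\hat J_c$. Undoing $U$ gives a kernel that depends on $s$ only through a factor common to all $c$. To first order, undoing $1+V$ multiplies this kernel by

$$1+\theta(0,0)\Big(\sum_{i=1}^c(s-u_i)-(s-u_1)\Big),$$

where $u_1=0$ if $c=0$. So $\partial_s\log J_c(0)$ is affine in $c$, with slope $\theta(0,0)=-v(0)\ne0$. The model is exceptional, contrary to our assumption.

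*Therefore $v=0$.* Then $k=0$ by (10), and $b=-f_1$ by (7). Equation (8) with $c=1$ gives $a(x)=f_1-f_2x$. Now $\Phi^{-1}h$ and $e^{-f_1s}h(\chi(s))$ both have $j$-th derivative $(D^jh)(0)$ at $0$, for every $j$. ∎

We return to actual functions. Put $x_\infty=f_1/f_2$, $x=\chi(s)$ and $y_i=\chi(u_i)$, so that $x$ and the $y_i$ range over $[0,x_\infty)$. Define

$$\hat\gamma_T(x)=e^{f_1s}\gamma_T(s),\qquad\hat J_c=\frac{e^{f_1s}J_c(s;u)}{\prod_ie^{f_1u_i}\chi'(u_i)}.\tag{11}$$

These functions satisfy (4). By Lemma 11, their Taylor series are the series studied above. By analyticity, $\hat J_0=\hat J_1=1$ everywhere, and $\hat J_c$ depends on neither $x$ nor $y_1$. In particular, $\phi_0=f_1$ and $\phi_1=f_2$.

### 4.4. The later births

Fix $c\ge3$. A word does not record which of two vertices of degree $c$ receives the next child. We turn this into a symmetry of the ages, using a long path as a clock.

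Let $Y_0=[S_c,S_{c-1}]$, where $S_j$ is a root with $j$ leaves as children. Call the $2c-1$ leaves of $Y_0$ *marked*, and number them. For a multi-index $\ell$, form $Y_\ell$ by hanging a chain of $\ell_j$ further vertices below the $j$-th marked vertex. Put

$$T_{N,\ell}=K^N[P_{N-|\ell|},Y_\ell],$$

and call the subtree $P_{N-|\ell|}$ the *clock*. The size of $T_{N,\ell}$ does not depend on $\ell$. Let $W_N(\ell)$ be the value of (5) at this shape, and put

$$\overline W_N(\ell)=\frac{\ell!\,W_N(\ell)}{N^{|\ell|}\,W_N(0)}.$$

We compute its limit from each side of (5).

**The left side.** In the coordinates (11), it is a multiple of $\int_0^{x_\infty}\hat\gamma_T(x)(x_\infty-x)^{\beta-1}dx$, where $\beta=(\lambda^*+f_1)/f_2$. Write $h_\ell=\hat\gamma_{Y_\ell}$, $p(z)=z^{N-|\ell|}/(N-|\ell|)!$ and $\Omega h=I(\omega_2h)$. Then

$$W_N(\ell)=C_N\int_0^{x_\infty}(x_\infty-z)^{N+\beta}\,(p\,\Omega h_\ell+h_\ell\,\Omega p)(z)\,dz,$$

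with $C_N$ independent of $\ell$.

Since $\gamma_{Y_\ell}$ is bounded and $J_2\le f_1f_2$, both $h_\ell$ and $\omega_2$ are bounded by a multiple of a power of $1/(x_\infty-z)$. So the integral concentrates at $z_0=x_\infty/2$ as $N\to\infty$, and the term containing $\Omega p$ is smaller by a factor $O(1/N)$. Therefore

$$\overline W_N(\ell)\to\frac{\ell!\,\Omega h_\ell(z_0)}{z_0^{|\ell|}\,\Omega h_0(z_0)}=\int(\mathbf y/z_0)^\ell\,\rho(d\mathbf y).\tag{12}$$

Here $\rho$ is a probability measure on $[0,z_0]^{2c-1}$. Write $\mathbf y=(y,t,y')$, where $(y,t)$ belongs to the leaves of $S_c$, $t$ is a scalar, and $y'$ belongs to the leaves of $S_{c-1}$. By (4), the density of $\rho$ is proportional to

$$\Gamma\big(\max(y,t),\max y'\big)\,\hat J_c(y,t)\,\hat J_{c-1}(y'),\tag{13}$$

where

$$\Gamma(u,u')=\iiint\omega_2(z)\,\omega_2(z_1\wedge z_2)\,1\{u<z_1<z,\ u'<z_2<z,\ z<z_0\}\,dz_1\,dz_2\,dz.$$

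The function $\Gamma$ is symmetric, and it is positive on $[0,z_0)^2$.

**The right side.** Call an ordering of $T_{N,\ell}$ *good* if the top vertex of the clock is older than every marked vertex. We first show that the other orderings contribute $o(1)$ to $\overline W_N(\ell)$.

Let $E_{N,j}$ be the total weight of the orderings in which the $j$-th marked vertex is older than the top of the clock. In such an ordering, move any $L$ clock vertices other than the top into the $j$-th chain, keeping their places in the order. They still have the letter $1$, so the word is unchanged. Each ordering of $T_{N,\ell+Le_j}$ arises at most $\binom{\ell_j+L}L$ times, where $e_j$ is the $j$-th unit vector. Since $\mu\ge0$,

$$\binom{N-|\ell|}LE_{N,j}\le\binom{\ell_j+L}LW_N(\ell+Le_j).$$

The contribution of $E_{N,j}$ to $\overline W_N(\ell)$ is thus at most $(1+o(1))\overline W_N(\ell+Le_j)$. Let $N\to\infty$ and then $L\to\infty$. The bound tends to zero by (12), because $\rho$ has a density.

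In a good ordering of $T_{N,\ell}$, move all chain vertices into the clock. This gives a good ordering of $T_{N,0}$ with the same word. Let $n_j$ be the position of the $j$-th marked vertex, counted from the youngest vertex. To reverse the move we choose, disjointly for each $j$, $\ell_j$ clock vertices younger than the $j$-th marked vertex. The number of choices is

$$\prod_j\frac{n_j^{\ell_j}}{\ell_j!}+O(N^{|\ell|-1}),$$

uniformly in the ordering.

For each good ordering of $T_{N,0}$, put mass $\mu(\text{word})/W_N(0)$ at the point $(z_0n_j/N)_j$. This defines a measure $\rho_N$ of mass at most one, supported in a fixed compact set. We have shown that

$$\overline W_N(\ell)=\int(\mathbf y/z_0)^\ell\,\rho_N(d\mathbf y)+o(1).$$

By (12), $\rho_N$ converges weakly to $\rho$.

**The symmetry.** Consider a good ordering of $T_{N,0}$ in which the $c$-th leaf of $S_c$ is the youngest marked vertex. Exchange the positions of the roots of the two stars, and of their $i$-th leaves for every $i<c$. This is an involution on such orderings, and it preserves the word. So the restriction of $\rho_N$ to the open set $\{t<\min(y,y')\}$ is invariant under $y\leftrightarrow y'$. The same then holds for $\rho$.

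By (13) and continuity,

$$\hat J_c(y,t)\,\hat J_{c-1}(y')=\hat J_c(y',t)\,\hat J_{c-1}(y)$$

whenever all coordinates of $y$ and $y'$ lie in $(t,z_0)$. Let $t\downarrow0$. Then $\phi_{c-1}=f_1\hat J_c(y,0)/\hat J_{c-1}(y)$ is constant on an open set, and by analyticity it is constant everywhere. All birth rates are now constant, so the model is a PAM. This proves Theorem 5. ∎

## 5. A numerical example and discussion

The coin of Theorem 3 can already detect fitness. Let each vertex give birth at a constant rate, equal to $1$ with probability $p$ and to $\varepsilon$ otherwise. Let $\varepsilon\to0$ and then $p\to0$. By (2) and dominated convergence, $p^{-4}\pi(T_i)$ tends to

$$\tfrac16\,\mathbb E[(Z_1+Z_2+Z_3)Z_3]=\tfrac{13}{108},\qquad\tfrac16\,\mathbb E[(Z_2+Z_3)Z_3]=\tfrac7{108},\qquad\tfrac1{12}\,\mathbb E[Z_3^2]=\tfrac2{108}$$

for $i=1,2,3$. Here the $Z_j$ are independent exponential variables with rates $j$, which represent the gaps between the ages of the three non-leaves and zero. The share of $T_1$ thus approaches $13/22\approx0.59$, against $1/2$ under $H_0$.

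Theorems 3 and 4 need no assumption beyond $H_0$, but consistency is proved only for trees. Condition (R2), which serves to prove Lemma 8, leaves out vertex death and integrable ageing functions. We make no claim about exceptional models. The proof also gives no bound on the size $r$ at which a given alternative is first detected.

## References

[1] D. Aldous. Asymptotic fringe distributions for general families of random trees. *Annals of Applied Probability*, 1(2):228–266, 1991.

[2] A.-L. Barabási and R. Albert. Emergence of scaling in random networks. *Science*, 286(5439):509–512, 1999.

[3] J. Besag and P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 76(4):633–642, 1989.

[4] G. Bet, K. Bogerd, R. M. Castro, and R. van der Hofstad. Detecting a late changepoint in the preferential attachment model. arXiv:2310.02603, 2023.

[5] G. Bianconi and A.-L. Barabási. Competition and multiscaling in evolving networks. *Europhysics Letters*, 54(4):436–442, 2001.

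[6] G. T. Cantwell, G. St-Onge, and J.-G. Young. Inference for growing trees. arXiv:1910.04788, 2019.

[7] K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics*, 65(1):163–178, 1957.

[8] H. Crane and M. Xu. Inference on the history of a randomly growing tree. arXiv:2005.08794, 2020.

[9] W. Feller. On a general class of "contagious" distributions. *Annals of Mathematical Statistics*, 14(4):389–400, 1943.

[10] D. Fraiman. Growing directed networks: estimation and hypothesis testing. arXiv:0704.2374, 2007.

[11] F. Gao and A. van der Vaart. Statistical inference in parametric preferential attachment trees. arXiv:2111.00832, 2021.

[12] F. Gao, A. van der Vaart, R. Castro, and R. van der Hofstad. On the consistency of estimating general preferential attachment functions. Revised as: Consistent estimation in general sublinear preferential attachment trees. *Electronic Journal of Statistics*, 11(2):3979–3999, 2017.

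[13] A. Garavaglia, R. van der Hofstad, and G. Woeginger. The dynamics of power laws: fitness and aging in preferential attachment trees. *Journal of Statistical Physics*, 168(6):1137–1179, 2017.

[14] G. K. Kalisch. On similarity, reducing manifolds, and unitary equivalence of certain Volterra operators. *Annals of Mathematics*, 66(3):481–494, 1957.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[16] O. Nerman. On the convergence of supercritical general (C-M-J) branching processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57(3):365–395, 1981.

[17] T. Pham, P. Sheridan, and H. Shimodaira. Joint estimation of preferential attachment and node fitness in growing complex networks. *Scientific Reports*, 6:32558, 2016.

[18] T. Pham, P. Sheridan, and H. Shimodaira. Nonparametric estimation of the preferential attachment function from one network snapshot. arXiv:2103.01750, 2021.

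[19] A. Rudas, B. Tóth, and B. Valkó. Random trees and general branching processes. *Random Structures & Algorithms*, 31(2):186–202, 2007.
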